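# Optimally Tight Robustness Certificates for Well-Posed Implicit Neural Networks: A Secant Embedding Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit neural network defines its hidden state by a fixed-point equation $x=\Phi(Ax+Bu+b)$. Jafarpour, Abate, Davydov, Bullo, and Coogan showed how to enclose its outputs over an input box when a weighted $\ell_\infty$-matrix measure of $A$ is less than one. Their condition excludes many well-posed networks, and their enclosure can miss the true range by a term linear in the box radius.

This paper weakens the hypothesis as far as possible and attains the best possible worst-case accuracy, up to an absolute constant. First, we assume only that $I-A$ is a P-matrix, which is necessary for well-posedness, and give a derivative-free iteration that converges globally at a linear rate. Second, we construct an embedded network whose output box exceeds the exact range by at most a multiple of the second modulus of smoothness of the activations. For smooth activations this error is quadratic in the radius. Third, we prove that for every nonaffine activation and every radius it is NP-hard to beat this bound by more than an absolute constant. Finally, for ReLU networks whose preactivations do not cluster at zero, we obtain the exponents $2$ and $4/3$ in the $\ell_\infty$ and Euclidean settings and show that both are optimal.

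## 1. Introduction

Small changes to the input of a neural network can change its prediction, so safety-critical uses call for proofs of robustness. The usual proof is an interval containing every output reachable from a box of inputs. Such an interval is useful only if it is close to the true range. We call its distance from the true range its *excess*.

We study this problem for implicit networks (Bai et al., 2019; El Ghaoui et al., 2021). Our starting point is Theorem 1 of Jafarpour et al. (2021a). It assumes $\mu_{\infty,[\eta]^{-1}}(A)<1$ and concludes that the network and a mixed monotone embedded network have unique fixed points, that averaged iterations compute them, and that the embedded network encloses the output. It does not bound the excess. Its authors ask for tighter enclosures and for an extension to monotone operator networks (MON) and Lipschitz bounded equilibrium networks (LBEN).

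We obtain both with a different embedded network. Instead of splitting $A$ by signs, we split each activation into a secant and a remainder, and treat the secant part exactly.

### Related works

**Implicit learning models.** The standard well-posedness conditions bound the spectral radius of $|A|$ (El Ghaoui et al., 2021), an $\ell_2$-matrix measure (MON: Winston and Kolter, 2020; LBEN: Revay et al., 2020), or an $\ell_\infty$-matrix measure (NEMON: Jafarpour et al., 2021b). Borisevich (2026) analyzes continuation beyond contraction, for smooth activations.

**Robustness of neural networks.** Later interval methods for implicit networks keep contraction-type hypotheses (Davydov et al., 2022; Wei and Kolter, 2022). Semidefinite (Chen et al., 2021), linear (Li et al., 2022), and zonotope (Müller et al., 2023) certificates are also available. To our knowledge, none comes with a bound on its excess.

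We borrow two ideas from feedforward verification: the dual network of Wong and Kolter (2018), and the scalar multiplier for a Euclidean ball of Chiu et al. (2025). Curvature-based certificates for smooth feedforward networks are due to Singla and Feizi (2020). The exponent $4/3$ also arises in the linearization of random ReLU networks (Allen-Zhu et al., 2019).

**Interval analysis and complementarity theory.** Our enclosure is a centered form in the sense of interval analysis, where quadratic accuracy for smooth functions is classical (Krawczyk and Neumaier, 1985). Kreinovich (2002) showed that accuracy $c\epsilon^2$ in range estimation is NP-hard for small $c$. Our lower bound is an analogue for norm-bounded networks with an arbitrary prescribed activation.

The role of P-matrices in unique solvability is also classical (Samelson et al., 1958; Sandberg and Willson, 1969), and gains like ours appear in Chen and Xiang (2006). Our iteration adapts the smoothing methods for complementarity problems of Chen and Mangasarian (1996) and Burke and Xu (1998).

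### Contributions

Theorem 3 gives well-posedness, a linearly convergent iteration, and an output enclosure under the weakest possible condition on $A$, together with four explicit bounds on the excess. Theorem 6 shows that all four are optimal among polynomial-time methods up to an absolute constant, unless P = NP. We claim as new the iteration and its rate for general activations, the excess bounds for implicit networks, and the matching lower bounds.

The enclosure needs a rough a priori radius for the preactivations. This radius is explicit for NEMON, MON, and LBEN. For a general P-matrix it is found automatically when the activations are smooth and the box is small (Lemma 5). In the remaining cases it requires a one-time computation on $A$ that may take exponential time.

## 2. Mathematical preliminaries

**Vectors and matrices.** Absolute values and inequalities are entrywise. A *P-matrix* is a square matrix whose principal minors are all positive. Let $\mathcal D$ be the set of $n\times n$ diagonal matrices with entries in $[0,1]$. We use the matrix measures
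$$\mu_\infty(A)=\max_i\Big(A_{ii}+\sum_{j\ne i}|A_{ij}|\Big),\qquad \mu_2(A)=\tfrac12\lambda_{\max}(A+A^{\mathsf T}).$$
For $\eta>0$ and $[\eta]=\operatorname{diag}(\eta)$, put $\mu_{\infty,[\eta]^{-1}}(A)=\mu_\infty([\eta]^{-1}A[\eta])$.

**Activations and moduli of smoothness.** A function $\phi:\mathbb R\to\mathbb R$ is *admissible* if its difference quotients lie in $[0,1]$. Throughout, $\Phi(z)=(\phi_i(z_i))_{i\le n}$ has admissible components. Hence $\Phi(z)-\Phi(z')=\Theta(z-z')$ for some $\Theta\in\mathcal D$ depending on $z,z'$. The *second modulus of smoothness* is
$$\omega(h)=\max_i\ \sup_{s\in\mathbb R,\ 0\le t\le h}|\phi_i(s+t)-2\phi_i(s)+\phi_i(s-t)|.$$
For ReLU, $\omega(h)=h$. If each $\phi_i'$ is $\beta$-Lipschitz, then $\omega(h)\le\beta h^2$.

**Secants and remainders.** For a *window* $h>0$, define
$$\Theta_h(z)=\operatorname{diag}\Big(\frac{\phi_i(z_i+h)-\phi_i(z_i-h)}{2h}\Big)\in\mathcal D .$$
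Given $\hat z\in\mathbb R^n$, the remainders and their oscillations are
$$\psi_i(t)=\phi_i(\hat z_i+t)-\phi_i(\hat z_i)-\Theta_h(\hat z)_{ii}\,t,\qquad o_i=\max_{|t|\le h}\psi_i(t)-\min_{|t|\le h}\psi_i(t).$$

**Lemma 1 (Remainder bounds).** For every $i$ and every $t\in\mathbb R$:

(i) $o_i\le2\omega(h)$. If $\phi_i$ is ReLU, then $o_i=\max\{h^2-\hat z_i^2,0\}/(2h)$.

(ii) $|\psi_i(t)|\le(2+3t^2/h^2)\,\omega(h)$.

(iii) $\sigma\psi_i(t)\le\max_{|s|\le h}\sigma\psi_i(s)+t^2/(4h)$ for $\sigma=\pm1$.

*Proof.* For part (i), the function $f=\psi_i-\psi_i(h)$ vanishes at $\pm h$. Let $|f|$ attain its maximum $M$ over $[-h,h]$ at $t_0$, where by symmetry $t_0\ge0$. Then
$$\omega(h)\ge|f(h)-2f(t_0)+f(2t_0-h)|\ge M,$$
and $o_i\le2M$. For ReLU, evaluate the gap between the secant and the graph at the kink.

For part (ii), the case $|t|\le h$ follows from (i) and $\psi_i(0)=0$. By symmetry, let $t=t_0+mh$ with $t_0\in(0,h]$ and an integer $m\ge1$. Both $|\psi_i(t_0)|$ and $|\psi_i(t_0)-\psi_i(t_0-h)|$ are at most $2\omega(h)$. Consecutive increments of step $h$ differ by at most $\omega(h)$. Therefore
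$$|\psi_i(t)|\le\Big(2+\sum_{j=1}^m(2+j)\Big)\omega(h)\le(2+3m^2)\,\omega(h).$$

Part (iii) holds because $\psi_i$ is $1$-Lipschitz and $|t|-h\le t^2/(4h)$. ∎

## 3. Implicit neural networks

We consider
$$x=\Phi(Ax+Bu+b)=:\mathsf N(x,u),\qquad y=\ell^{\mathsf T}x,\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^r$. A vector output $Cx+c$ is treated one row at a time. We call $A$ *well-posed* if (1) has exactly one solution $x(u)$ for all admissible $\Phi$ and all $u,b$. We then write $z(u)=Ax(u)+Bu+b$ and $y(u)=\ell^{\mathsf T}x(u)$.

**Gains.** When the inverses exist, set
$$\kappa_p=1+\max_{\Theta\in\mathcal D}\|A(I-\Theta A)^{-1}\|_p,\qquad p\in\{2,\infty\}.$$

**Lemma 2 (Properties of the gains).**

(i) $I-A$ is a P-matrix if and only if $I-\Theta A$ is invertible for every $\Theta\in\mathcal D$.

(ii) In that case, $\|(I-\Theta A)^{-1}\|_p$ and $\|(I-A\Theta)^{-1}\|_p$ are at most $\kappa_p$ on $\mathcal D$. The maximum defining $\kappa_p$ is attained at a $0$–$1$ matrix.

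(iii) If $\mu_p(A)\le\gamma$ with $0\le\gamma<1$, then $I-A$ is a P-matrix, and
$$\kappa_\infty\le1+\frac{\|A\|_\infty}{1-\gamma}\quad(p=\infty),\qquad \kappa_2\le1+\|A\|_2+\frac{\|A\|_2^2}{1-\gamma}\quad(p=2).$$

*Proof.* Write $\theta_i=\Theta_{ii}$. For part (i), $\det(I-\Theta A)$ is affine in each $\theta_i$. It equals $1$ at $\Theta=0$, and its values at the other vertices of $\mathcal D$ are the principal minors of $I-A$. So it has no zero on $\mathcal D$ exactly when these minors are positive.

For part (ii), put $K=A(I-\Theta A)^{-1}$. Then $(I-\Theta A)^{-1}=I+\Theta K$ and $(I-A\Theta)^{-1}=I+K\Theta$. By the Sherman–Morrison formula, $K$ moves monotonically along a line segment when one $\theta_i$ varies. Its norm is therefore largest at an endpoint.

For part (iii), let $w=(I-\Theta A)v$. If $p=\infty$, a coordinate with $|v_i|=\|v\|_\infty$ gives $|w_i|\ge(1-\gamma)\|v\|_\infty$. If $p=2$, put $s=\Theta Av$, so that $v=s+w$. Since $\theta_i^2\le\theta_i$,
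$$\|s\|_2^2\le s^{\mathsf T}Av\le\gamma\|s\|_2^2+\|s\|_2\|A\|_2\|w\|_2 .$$
Hence $\|v\|_2\le(1+\|A\|_2/(1-\gamma))\|w\|_2$. In both cases invertibility and the stated bound follow. ∎

Conjugating $A$ by $[\eta]$ preserves the principal minors of $I-A$ and changes $\kappa_p$ by a factor of at most $\max_i\eta_i/\min_i\eta_i$. Also, $\kappa_2$ and $\kappa_\infty$ are within a factor $\sqrt n$ of each other. Thus NEMON, MON, and LBEN all satisfy the P-matrix condition with explicit gains.

The condition is strictly weaker than all three. Let $A=-3\Pi$, with $\Pi$ a cyclic $3\times3$ permutation matrix. The principal minors of $I-A$ are $1$ and $28$. But $A$ has eigenvalues with real part $3/2$, so no matrix measure of $A$ is below one.

## 4. Robustness certificates via secant embedding

**Robustness of implicit neural networks.** Let $\mathcal U=[\hat u-\delta,\hat u+\delta]$ be the input box and let $\epsilon=\|\delta\|_\infty$. Positive numbers $\rho_\infty,\rho_2$ are *valid radii* if $\|z(u)-z(\hat u)\|_p\le\rho_p$ on $\mathcal U$. Put $\bar\rho=\rho_2/\sqrt n$.

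For a window $h>0$, the *secant embedded network* has $2n$ hidden variables $(\hat x,\lambda)$:
$$\hat x=\Phi(\hat z),\qquad \lambda=A^{\mathsf T}\Theta_h(\hat z)\lambda+\ell,\qquad\text{where }\hat z=A\hat x+B\hat u+b .\tag{2}$$
With $g=B^{\mathsf T}\Theta_h(\hat z)\lambda$, its outputs are
$$\underline y=\ell^{\mathsf T}\hat x-|g|^{\mathsf T}\delta-R^-,\qquad \overline y=\ell^{\mathsf T}\hat x+|g|^{\mathsf T}\delta+R^+,$$
$$R^\pm=\inf_{\tau\ge0}\Big\{\tau\rho_2^2+\sum_{i=1}^n\max_{|t|\le\rho_\infty}\big(\pm\lambda_i\psi_i(t)-\tau t^2\big)\Big\}.\tag{3}$$
The excess is $\mathcal E=\max\{\overline y-\max_{\mathcal U}y,\ \min_{\mathcal U}y-\underline y\}$. We say that $\hat z$ is *$D$-spread* if, for every $t>0$, at most $Dtn$ indices satisfy $|\hat z_i|<t$.

**Theorem 3 (Certificates for well-posed networks).** Consider the network (1).

(i) $A$ is well-posed if and only if $I-A$ is a P-matrix.

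Suppose from now on that $I-A$ is a P-matrix.

(ii) Take any $x^0$ and any positive $h_0\ge\frac43\|\mathsf N(x^0,u)-x^0\|_\infty$, and iterate
$$\begin{aligned}
w^k&=\big(I-\Theta_{h_k}(Ax^k+Bu+b)A\big)^{-1}\big(\mathsf N(x^k,u)-x^k\big),\\
\alpha_k&=h_k^2\big/\max\{h_k^2,\|Aw^k\|_\infty^2\},\\
x^{k+1}&=x^k+\alpha_kw^k,\qquad h_{k+1}=(1-\tfrac25\alpha_k)h_k .
\end{aligned}\tag{4}$$
Then
$$\|x^k-x(u)\|_\infty\le\tfrac54\kappa_\infty h_0\Big(1-\frac1{4\kappa_\infty^2}\Big)^k .$$

(iii) The embedded network (2) has a unique solution, and $\|\lambda\|_1\le\kappa_\infty\|\ell\|_1$. Any positive $\rho_p\ge\kappa_p\|B\|_p\|\delta\|_p$ are valid radii. For any valid radii, $\underline y\le y(u)\le\overline y$ on $\mathcal U$, and $\mathcal E\le R^++R^-$.

(iv) For any valid radii,
$$R^++R^-\le\begin{cases}2\,\|\lambda\|_1\,\omega(\rho_\infty)&\text{if }h=\rho_\infty,\\[2pt] 10\,n\|\lambda\|_\infty\,\omega(\bar\rho)&\text{if }h=\bar\rho.\end{cases}$$

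(v) If in addition all activations are ReLU and $\hat z$ is $D$-spread, then
$$R^++R^-\le\begin{cases}\tfrac12\,n\|\lambda\|_\infty\,D\rho_\infty^2&\text{if }h=\rho_\infty,\\[2pt] n\|\lambda\|_\infty\,D^{1/3}\bar\rho^{\,4/3}&\text{if }h=(\bar\rho^{\,2}/D)^{1/3}.\end{cases}$$

*Proof.* For necessity in part (i), suppose $I-A$ is not a P-matrix. By Lemma 2, some $I-\Theta A$ is singular. With $\Phi(z)=\Theta z$ and $Bu+b=0$, equation (1) has infinitely many solutions. Sufficiency is proved together with part (ii).

For part (ii), we use the moving averages
$$\phi_i^h(s)=\tfrac12\int_0^1\big(\phi_i(s+ht)+\phi_i(s-ht)\big)\,dt,\qquad h\ge0 .$$
They appear only in the analysis. When $h$ is replaced by $h'$, the two terms of the integrand move in opposite directions, each by at most $|h-h'|t$. Hence
$$|\phi_i^h-\phi_i^{h'}|\le|h-h'|/4.\tag{5}$$
For $h>0$, the derivative of $\phi_i^h$ is $(\phi_i(s+h)-\phi_i(s-h))/(2h)$. The numerator is a difference of two nondecreasing $1$-Lipschitz functions of $s$, so this derivative is $\frac1{2h}$-Lipschitz.

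Let $G^h(x)=\Phi^h(Ax+Bu+b)-x$, so that $G^0(x)=\mathsf N(x,u)-x$. We claim that
$$\|G^{h_k}(x^k)\|_\infty\le h_k\quad\text{for all }k.\tag{6}$$
For $k=0$ this follows from (5) and the choice of $h_0$. Assume it for $k$, and drop the index. The Jacobian of $G^h$ at $x$ maps $w$ to $-G^0(x)$. Taylor's theorem gives
$$G^h(x+\alpha w)=(1-\alpha)G^h(x)+\alpha\big(G^h(x)-G^0(x)\big)+E,$$
where
$$\|E\|_\infty\le\frac{\alpha^2\|Aw\|_\infty^2}{4h}\le\frac{\alpha h}4 .$$
By (5) and the induction hypothesis, $\|G^h(x+\alpha w)\|_\infty\le(1-\alpha/2)h$. Reducing the window by $2\alpha h/5$ adds at most $\alpha h/10$. The total is $(1-2\alpha/5)h$, which proves (6).

By (5) and (6), $\|G^0(x^k)\|_\infty\le\frac54h_k$. Thus $\|Aw^k\|_\infty\le\frac54\kappa_\infty h_k$ and $\alpha_k\ge16/(25\kappa_\infty^2)$. It follows that $h_{k+1}\le(1-1/(4\kappa_\infty^2))h_k$.

For any $x,x'$ we have $G^0(x)-G^0(x')=-(I-\Theta A)(x-x')$ with some $\Theta\in\mathcal D$. Hence
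$$\|x-x'\|_\infty\le\kappa_\infty\|G^0(x)-G^0(x')\|_\infty .$$
So $(x^k)$ is Cauchy, its limit is the only zero of $G^0$, and the stated rate holds.

For part (iii), $\hat x=x(\hat u)$ is unique by (i). With $\Theta=\Theta_h(\hat z)$, the second equation of (2) says $\lambda^{\mathsf T}=\ell^{\mathsf T}(I-\Theta A)^{-1}$, and Lemma 2 bounds $\|\lambda\|_1$.

Fix $u\in\mathcal U$ and let $d=z(u)-\hat z$. Then $d=A\Theta'd+B(u-\hat u)$ for some $\Theta'\in\mathcal D$, so Lemma 2 gives the stated radii. Writing $\psi(d)=(\psi_i(d_i))_i$, we also have $x(u)-\hat x=\Theta d+\psi(d)$. Equivalently,
$$(I-\Theta A)(x(u)-\hat x)=\Theta B(u-\hat u)+\psi(d).$$
Multiplying by $\lambda^{\mathsf T}$ yields
$$y(u)=\ell^{\mathsf T}\hat x+g^{\mathsf T}(u-\hat u)+\lambda^{\mathsf T}\psi(d).\tag{7}$$
For every $\tau\ge0$,
$$\pm\lambda^{\mathsf T}\psi(d)=\tau\|d\|_2^2+\sum_i\big(\pm\lambda_i\psi_i(d_i)-\tau d_i^2\big).$$
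Therefore $-R^-\le\lambda^{\mathsf T}\psi(d)\le R^+$, and (7) gives the enclosure. At the vertices $u^\pm$ with $u_j^\pm=\hat u_j\pm\operatorname{sign}(g_j)\delta_j$, the same identity gives
$$y(u^+)\ge\overline y-R^+-R^-,\qquad y(u^-)\le\underline y+R^++R^-.\tag{8}$$
Hence $\mathcal E\le R^++R^-$.

For part (iv) with $h=\rho_\infty$, take $\tau=0$. Then
$$R^++R^-\le\sum_i|\lambda_i|o_i,\tag{9}$$
and Lemma 1(i) applies. With $h=\bar\rho$, take $\tau=3\|\lambda\|_\infty\omega(h)/h^2$. Lemma 1(ii) gives
$$R^\pm\le3n\|\lambda\|_\infty\omega(h)+2\|\lambda\|_1\omega(h)\le5n\|\lambda\|_\infty\omega(h).$$

For part (v), Lemma 1(i) shows that at most $Dhn$ of the $o_i$ are nonzero and that each is at most $h/2$. So $\sum_i|\lambda_i|o_i\le\frac12n\|\lambda\|_\infty Dh^2$, and (9) gives the first bound. For the second, take $\tau=\|\lambda\|_\infty/(4h)$. Lemma 1(iii) gives
$$R^++R^-\le\sum_i|\lambda_i|o_i+2\tau\rho_2^2\le\tfrac12n\|\lambda\|_\infty\Big(Dh^2+\frac{\bar\rho^{\,2}}h\Big).$$
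Substituting $h=(\bar\rho^{\,2}/D)^{1/3}$ finishes the proof. ∎

**Remark 4.**

(i) For activations with $\beta$-Lipschitz derivatives, the two windows in part (iv) give, respectively,
$$\mathcal E\le2\beta\kappa_\infty^3\|\ell\|_1\|B\|_\infty^2\,\epsilon^2,\qquad \mathcal E\le10\beta\kappa_2^3\|\ell\|_2\|B\|_2^2\|\delta\|_2^2 .$$
These hold for boxes of every size, with no explicit dependence on $n$.

(ii) Each step of (4) takes three evaluations of $\Phi$ and one linear solve, and does not use $\kappa_\infty$. One value of $\tau$ suffices for each bound. The scalar maxima in (3) are explicit for ReLU and can be bounded on a grid in general.

(iii) An approximate center $\tilde x$ with residual $\varrho=\mathsf N(\tilde x,\hat u)-\tilde x$ may replace $\hat x$. Identity (7) then gains the known term $\lambda^{\mathsf T}\varrho$, and the radii grow by at most $\kappa_p\|\varrho\|_p$.

(iv) If $\mu_{\infty,[\eta]^{-1}}(A)<1$, the averaged iteration of Jafarpour et al. (2021a) solves both equations in (2) with their contraction factor. Indeed, the iteration matrix for $\lambda$ is the transpose of theirs for the linear activation $\Theta_h(\hat z)$. For $q$ outputs the cost is $q+1$ forward passes, against their two. Their interval can be the smaller one on large boxes. Intersecting the two intervals keeps both guarantees.

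**Validation without gains.** Recognizing P-matrices is co-NP-complete (Coxson, 1994), and for a general $A$ Lemma 2(ii) computes $\kappa_p$ with $2^n$ inversions. The following test, of the kind introduced by Krawczyk (1969), can avoid this computation.

**Lemma 5 (A posteriori radii).** Let $I-A$ be a P-matrix. Put $\Theta=\Theta_h(\hat z)$, $J=(I-A\Theta)^{-1}B$, and $K=(I-A\Theta)^{-1}A$. If
$$|J|\delta+|K|o\le h\mathbf 1,\tag{10}$$
then $\rho_\infty=h$ and $\rho_2=\sqrt n\,h$ are valid. Moreover, (10) holds whenever $\kappa_\infty(\|B\|_\infty\epsilon+2\omega(h))\le h$.

*Proof.* Fix $u\in\mathcal U$. By (10), the map $d\mapsto J(u-\hat u)+K\psi(d)$ sends $[-h,h]^n$ into itself. By Brouwer's theorem it has a fixed point $d$, and this point satisfies $\hat z+d=A\Phi(\hat z+d)+Bu+b$. Uniqueness gives $z(u)=\hat z+d$. The last claim follows from Lemmas 1(i) and 2(ii), since $K=A(I-\Theta A)^{-1}$. ∎

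Suppose $\omega(h)\le\beta h^2$ and $0<32\beta\kappa_\infty^2\|B\|_\infty\epsilon\le1$. Then (10) holds for every $h$ between $2\kappa_\infty\|B\|_\infty\epsilon$ and twice that value. Doubling $h$ from $\|B\|_\infty\epsilon$ therefore succeeds within $O(1+\log\kappa_\infty)$ trials. The resulting certificate has excess at most $32\beta\kappa_\infty^3\|\ell\|_1\|B\|_\infty^2\epsilon^2$ and uses no bound on $\kappa_\infty$.

**Classification.** Apply Theorem 3 to each difference between the score of the correct class and another score. By (8), either robustness on $\mathcal U$ is certified, or we obtain an explicit input $u^-\in\mathcal U$ whose margin is at most $R^++R^-$.

## 5. Optimality and comparisons

We first compare Theorem 3 with all polynomial-time methods. A *normalized instance* for $(\phi,\epsilon)$ is a network with rational data, all activations equal to $\phi$, and
$$A=0,\qquad \mathcal U=[-\epsilon,\epsilon]^r,\qquad \|B\|_\infty\le1,\qquad r\|B\|_2^2\le n,\qquad |\ell_i|=1/n .$$
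Here $\kappa_p=1$ and $\lambda=\ell$, and Theorem 3(iii) allows $\rho_\infty=\bar\rho=\epsilon$. The bounds in Theorem 3(iv) become $2\omega(\epsilon)$ and $10\omega(\epsilon)$.

**Theorem 6 (Optimality of the excess).** There is an absolute constant $c_0>0$ with the following properties.

(i) Fix any nonaffine admissible $\phi$ and any rational $\epsilon>0$. On normalized instances, it is NP-hard to estimate $\max_{\mathcal U}y$ within additive error $c_0\,\omega(\epsilon)$.

(ii) Fix positive rationals with $D\epsilon\le1$. Consider ReLU networks with $A=0$, $\|\ell\|_\infty=1/n$, and $D$-spread $\hat z$, for which $\rho_\infty=\epsilon$ and $\bar\rho=(D\epsilon^3)^{1/2}$ are valid. On these it is NP-hard to estimate $\max_{\mathcal U}y$ within $c_0D\epsilon^2$, while the bounds in Theorem 3(v) equal $D\epsilon^2/2$ and $D\epsilon^2$.

The proof uses three published results.

- **(W)** (Whitney, 1957.) There is an absolute constant $W\ge1$ with the following property. If $f$ is continuous on a compact interval and all its third differences with nodes in that interval have absolute value at most $\zeta$, then $f$ is uniformly within $W\zeta$ of a polynomial of degree at most two.
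- **(H1)** (Håstad, 2001.) It is NP-hard to approximate the size of a maximum cut within any fixed factor below $17/16$.
- **(H2)** (Håstad, 2001.) Let $Q(v)=\frac1m\sum_e a_ev_iv_jv_k$ be a sum over $m$ triples $e=(i,j,k)$ of distinct indices, with $a_e=\pm1$. For every fixed $\xi\in(0,\frac12)$, it is NP-hard to distinguish $\max Q\ge1-\xi$ from $\max Q\le\xi$, where $v$ ranges over sign vectors.

The idea is a dichotomy. On an interval where $\phi$ is far from affine, either it is nearly quadratic and encodes cuts, or it has a large third difference and encodes parities.

*Proof.* Put $\nu=1/(1000W)$ and $c_0=\nu/40$.

We build networks in variables $v_j\in[-1,1]$. Each neuron depends on exactly $k$ variables, with coefficients $\pm t/k$, where $k\in\{2,3\}$ and $t\le\epsilon$ are fixed. To normalize such a network, replace a variable used by $d_j$ neurons with $1/\epsilon$ times the mean of $d_j$ new inputs. The output range is unchanged and $r=kn$. The rows of $|B|$ sum to at most $1$ and its columns to at most $1/k$. Thus $\|B\|_2^2\le\|B\|_1\|B\|_\infty\le n/r$.

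For part (i), write $\omega=\omega(\epsilon)$, which is positive because $\phi$ is not affine. Choose rationals $s$ and $t\in(0,\epsilon]$ with
$$|\phi(s+t)-2\phi(s)+\phi(s-t)|>\omega/2,$$
and let $S=[s-t,s+t]$.

*Case 1: all third differences of $\phi$ on $S$ have absolute value at most $\nu\omega$.* By (W), some quadratic $\pi$ is within $\omega/1000$ of $\phi$ on $S$. Its second difference $\Delta=\pi(s+t)-2\pi(s)+\pi(s-t)$ satisfies $|\Delta|\ge0.49\,\omega$.

Given a graph with $m$ edges, create for each edge $ij$ two neurons with preactivations $s\pm t(v_i-v_j)/2$ and output weight $\operatorname{sign}(\Delta)/(2m)$. Since $\pi(s+tw)+\pi(s-tw)=2\pi(s)+\Delta w^2$, the output is uniformly within $\omega/1000$ of
$$\operatorname{sign}(\Delta)\,\pi(s)+\frac{|\Delta|}2\cdot\frac1m\sum_{ij}\frac{(v_i-v_j)^2}4 .$$
The last average is convex in $v$, so its maximum over the cube is the largest fraction of edges in a cut. An estimate of $\max y$ within $c_0\omega$ determines this fraction within $2(0.001+c_0)/0.49<0.01$. The fraction is at least $1/2$, so we approximate it within the factor $1/0.96<17/16$. By (H1), the estimation problem is NP-hard.

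*Case 2: some third difference on $S$ exceeds $\nu\omega$ in absolute value.* By continuity, we can choose new rationals $s$ and $t\in(0,\epsilon]$ such that
$$\Gamma=\tfrac18\big(\phi(s+t)-3\phi(s+t/3)+3\phi(s-t/3)-\phi(s-t)\big)$$
satisfies $|\Gamma|>\nu\omega/8$. For a function $f$ and $w\in[-1,1]^3$, let
$$T_f(w)=\frac18\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,f\big(s+\tfrac t3\,\sigma^{\mathsf T}w\big).$$
This function is symmetric and is odd in each coordinate. Hence $T_\phi(w)=\Gamma w_1w_2w_3$ on sign vectors. Given $Q$ as in (H2), use $8m$ neurons to form
$$y(v)=\frac{\operatorname{sign}(\Gamma)}m\sum_ea_eT_\phi(v_i,v_j,v_k).$$

Fix a polynomial $\pi$ within $|\Gamma|/8$ of $\phi$ on $[s-t,s+t]$, and expand
$$T_\pi(w)=\sum_\alpha c_\alpha w_1^{\alpha_1}w_2^{\alpha_2}w_3^{\alpha_3}.$$
Choose $\xi\in(0,\frac14]$ with $\frac92\xi\sum_\alpha|c_\alpha|\le|\Gamma|/8$. This choice depends on $\phi$ and $\epsilon$, but not on $Q$.

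If $\max Q\ge1-\xi$, then $\max y\ge\frac34|\Gamma|$.

Suppose instead that $\max Q\le\xi$. Since $Q$ is odd and multilinear, $|Q|\le\xi$ on the solid cube. Let $\tilde Q$ be the symmetric trilinear form with $\tilde Q(v,v,v)=Q(v)$. The polarization identity
$$\tilde Q(f_1,f_2,f_3)=\frac1{48}\sum_\sigma\sigma_1\sigma_2\sigma_3\,Q(\sigma_1f_1+\sigma_2f_2+\sigma_3f_3)$$
gives $|\tilde Q|\le\frac{8\cdot27}{48}\xi=\frac92\xi$ for arguments in the cube. By the symmetry of $T_\pi$,
$$\frac1m\sum_ea_eT_\pi(v_i,v_j,v_k)=\sum_\alpha c_\alpha\tilde Q(v^{\alpha_1},v^{\alpha_2},v^{\alpha_3}),$$
where the powers of $v$ are entrywise. The right side has absolute value at most $|\Gamma|/8$. Also $|T_\phi-T_\pi|\le|\Gamma|/8$. Hence $\max y\le\frac14|\Gamma|$.

The two outcomes are separated by $|\Gamma|/2>\nu\omega/16>2c_0\omega$, so (H2) applies. In both cases the reduction uses only finitely many constants that depend on $(\phi,\epsilon)$, each to a fixed precision. This proves part (i).

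For part (ii), run the construction of Case 2 for ReLU with $s=\epsilon/3$ and $t=\epsilon$. Then $\Gamma=-\epsilon/12$, so the gap is $\epsilon/24$. All $n'$ neurons have $\hat z_i=\epsilon/3$.

Let $M=\lceil3/(D\epsilon)\rceil\le4/(D\epsilon)$. Divide $\ell$ by $M$, and pad to $n=Mn'$ neurons by adding neurons with zero weights and bias $1/D$. Since $n'\le Dn\epsilon/3$, the vector $\hat z$ is $D$-spread. Moreover,
$$\|z(u)-\hat z\|_\infty\le\epsilon,\qquad \|z(u)-\hat z\|_2^2\le n'\epsilon^2\le nD\epsilon^3 .$$
The gap is now at least $D\epsilon^2/96>2c_0D\epsilon^2$. ∎

We next compare with three specific methods.

**Method 1: Mixed monotone embedding.** The embedded network of Jafarpour et al. (2021a) cannot be well-posed under a weaker hypothesis than theirs. Let $A^\sharp$ be $A$ with its off-diagonal entries replaced by their absolute values. For $\Phi(z)=\Theta z$ and zero input and bias, each solution of $v=\Theta A^\sharp v$ gives a fixed point $(-v,v)$ of their embedded network. By Lemma 2(i), uniqueness for all $\Theta$ forces $I-A^\sharp$ to be a P-matrix. Its off-diagonal entries are nonpositive, so it is a nonsingular M-matrix. Thus $A^\sharp\eta<\eta$ for some $\eta>0$, which is their hypothesis.

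Their excess can also be of first order. For the two-neuron network $y=\frac12\tanh u-\frac12\tanh u$ on $[-\epsilon,\epsilon]$, it equals $\tanh\epsilon$.

**Method 2: Single-neuron convex relaxation.** This method replaces the graph of each activation by its convex hull over the preactivation range. It can be far less accurate than Theorem 3(v). Let $H$ be the Sylvester–Hadamard matrix of order $n$, and take the ReLU network with
$$A=0,\quad B=H/\sqrt n,\quad b_i=i/n,\quad \ell=\mathbf 1/\sqrt n,\quad \mathcal U=[-2/\sqrt n,\,2/\sqrt n]^n .$$
Neuron $i$ has preactivation range $[b_i-2,b_i+2]$. At $u=0$, the convex hull allows it the value $(b_i+2)/2\ge b_i+\frac12$. Since $y\le y(0)+2$ on $\mathcal U$, this relaxation has excess at least $\sqrt n/2-2$, and so does Method 1. In contrast, $\hat z$ is $1$-spread and $\bar\rho=2/\sqrt n$ is valid, so Theorem 3(v) gives
$$\mathcal E\le R^++R^-\le2^{4/3}n^{-1/6}.$$

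**Method 3: Lipschitz bounds.** In the same example $B^{\mathsf T}\ell$ is the first basis vector, and the exact Euclidean Lipschitz constant is $1$. It gives the interval $y(0)\pm2$. With $h=(4/n)^{1/3}$, we have $\|(I-\Theta_h(\hat z))\ell\|_2\le\sqrt h$, so $|g|^{\mathsf T}\delta\le2/\sqrt n+2\sqrt h$. The width of our interval therefore tends to zero, while the excess of the Lipschitz interval tends to $2$.

### 5.1 A simple example

Jafarpour et al. (2021a) consider the ReLU network with $b=0$, output $x$, and
$$A=\frac14\begin{bmatrix}-1&-1\\3&-1\end{bmatrix},\qquad B=\begin{bmatrix}1/2&1\\1&1/2\end{bmatrix},\qquad \mathcal U=[0,\tfrac13]\times[1,2].$$
They report the box $[0.3939,1.6061]\times[0.6364,2.0303]$.

Here $\hat z=(1,\frac43)$. With $h=1$ we get $\Theta_h(\hat z)=I$, $o=0$, and
$$J=\frac1{14}\begin{bmatrix}3&9\\13&11\end{bmatrix},\qquad |J|\delta=\Big(\frac5{14},\frac{23}{42}\Big).$$
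So (10) holds, and by (9) the excess is zero. We obtain the exact bounding box
$$[\tfrac9{14},\tfrac{19}{14}]\times[\tfrac{11}{14},\tfrac{79}{42}]\approx[0.643,1.357]\times[0.786,1.881].$$

## 6. Conclusions

The P-matrix condition, which well-posedness requires, is enough for a linearly convergent forward iteration and for output enclosures with guaranteed accuracy. Unless P = NP, the second modulus of smoothness of the activation determines the best worst-case accuracy of polynomial-time certification, up to an absolute constant. Two questions remain open: the sharp value of that constant, and whether a precomputed gain can be avoided for general P-matrices with nonsmooth activations. We have not tested the method on trained networks.
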